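# Security Against Singling Out Is Differential Privacy with More Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Security against predicate singling out (PSO) formalizes a minimal requirement for anonymization under the GDPR. It is weaker than differential privacy (DP), it does not compose, and it can hold for adaptive data analysis (ADA) mechanisms that add no noise. We determine how much this relaxation buys. Consider any $T$-round mechanism on $n$ samples against which predicates of weight at most $w$ single out a record with probability at most $\gamma$. We construct a differentially private mechanism on $\tilde O(n^2+1/w)$ samples that reproduces the whole interaction to within total variation essentially $\gamma$. The overhead is polylogarithmic in $T$ and independent of the domain. A matching converse shows that the mechanisms secure against negligible-weight predicates are exactly those that DP can simulate with polynomially many samples. The quadratic term is necessary, even when no attack beats the trivial baseline by more than a factor of five. The saving over DP falls to polylogarithmic for distribution-free ADA, and it is unbounded if security is required only over dense distributions.

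## 1 Introduction

Cohen and Nissim [CN20] introduced PSO security as a necessary condition for legal anonymity. An attacker sees what a mechanism releases about an i.i.d. sample and tries to write down a very rare property that exactly one record has. The attacker knows the data distribution but has no side information about the sample. Differential privacy, by contrast, protects each record of a worst-case dataset from an attacker who knows all the others.

The two notions behave differently. An exact count is PSO secure but not private, and two PSO-secure releases can jointly reveal an entire record [CN20]. Recently, Huh [Huh26] studied the PSO game against an adaptive analyst. He showed that, for suitable parameters, his ADA mechanism for dense distributions is PSO secure although it is not private. He interprets this as a link between ADA and a kind of privacy beyond DP.

One feature of that result is that accuracy needs a dense distribution, while security holds for every distribution. This suggests a question: *can a mechanism that resists singling out under every distribution do anything that a differentially private mechanism cannot?*

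We show that it can only save samples, and we determine how many.

### 1.1 Main Results

**Private simulation.** Let $\mathsf{Succ}_{\mathcal M}(w)$ be the largest probability, over distributions and attackers, of singling out a record with a predicate of weight at most $w$.

**Theorem 1.1** (Restatement of Theorem 3.1). *Let $\mathcal M$ be a $T$-round mechanism on $n$ samples. For all $w,\varepsilon,\delta,\beta$, there is an $(\varepsilon,\delta)$-DP mechanism on*
$$m=(n^2+1/w)\cdot\mathrm{poly}\big(1/\varepsilon,\,1/\beta,\,\log(nT/\delta)\big)$$
*samples whose interaction with any analyst, under any data distribution, is within total variation $\mathsf{Succ}_{\mathcal M}(w)+\beta$ of that of $\mathcal M$.*

Every accuracy guarantee of $\mathcal M$ therefore transfers, including guarantees that hold only for dense distributions. Conversely, no private simulator on $m\gg n^2$ samples has error much below $\mathsf{Succ}_{\mathcal M}(\beta/m)$ (Theorem 3.2). Thus, for each individual mechanism, the probability of singling out measures its distance from DP. This characterizes PSO security (Corollary 3.3).

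**The size of the saving.** Suppose attacks succeed with at most a constant times the baseline probability, plus a negligible term. There are three regimes.

| Task | Security required under | Samples for DP to match $n$ samples |
|---|---|---|
| Distribution-free ADA | all distributions | $\tilde O(n)$ (Corollary 3.4) |
| Arbitrary | all distributions | $\tilde\Theta(n^2)$ in the worst case (Theorems 3.1 and 5.1) |
| Arbitrary | dense distributions only | no bound in terms of $n$ (Proposition 5.2) |

### 1.2 Technical Overview

Given a large dataset $S$, imagine running $\mathcal M$ on $n$ draws from $S$. For each transcript, delete the few records that contribute most to its probability. The remaining weights are stable under a change of one record. If they lose much mass, then the transcript points to a short list containing a sampled record. An attacker who chooses a suitable sub-population of $S$ as the distribution can then name that record exactly.

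Interaction is the main difficulty. The trimmed weights lose mass in each round, and aborting with the lost probability is not private, because the *time* of the abort can identify a record. Masking this with random aborts would cost a factor of $T$. We renormalize in every round instead. A martingale inequality shows that the product of all the normalizing constants is stable, however many rounds there are. A single sparse vector test can then monitor that product.

For the quadratic lower bound, we use the fact that a sample without collisions certifies about $n\log n$ bits of entropy. This entropy hides a long hash of the sample from a PSO attacker, but not from one who holds somewhat fewer than $n^2$ candidate records.

### 1.3 Related Work

Cohen and Nissim [CN20] proved that DP implies PSO security. Later work gives alternative formulations [CKM+24] and further bounds on singling out under DP [KGK+25]. We know of no earlier converse.

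The closest result is by Blanc, Pires and Pitassi [BPP25], building on [BGH+23]. For one-round algorithms, they show that any privacy measure obeying four axioms is equivalent to DP up to polynomial sample overhead. One axiom is strong composition, which they show cannot be dropped from their theorem, and which PSO security lacks. Our result needs no composition, allows interaction, preserves the output distribution, and has a nearly optimal overhead.

We borrow several tools. Minimizing over deletions comes from the shifted inverse mechanism [FDY22, LRSS25], and pointwise minima of output densities appear in [BCSZ18]. Round-by-round rescaling is Solomonoff's normalization of a semimeasure. The halting test is AboveThreshold [DR14]. Lemma A.2 is in the spirit of classical stability estimates for the Doob decomposition. Lemma C.1 is the standard tracing argument [BUV14], and Corollary 3.4 uses Valiant–Vazirani isolation [VV86]. Extracting randomness from the sample to defeat a PSO attacker is an idea of [CN20].

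### 1.4 Organization

Section 2 gives definitions. Section 3 presents the simulator and its consequences, and Section 4 analyzes it. Section 5 states the separations, and Section 6 discusses limitations. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notation.** The record domain $\mathcal I$ and the sets of queries and answers are finite, of arbitrary size. We write $p(\mathcal D)=\mathbb E_{x\sim\mathcal D}\,p(x)$, and $U_S$ for the empirical distribution of a tuple $S$. Throughout, $w,\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. The notation $\tilde O$ hides factors $\mathrm{poly}(1/\varepsilon,1/\beta,\log(nT/\delta))$. A distribution is *$\lambda$-dense* in a prior if it is pointwise at most $1/\lambda$ times that prior.

### 2.1 Problem Setting: Singling Out

> **Game 1: Predicate singling out** [CN20, Huh26]
> 1. The mechanism $\mathcal M$ receives $X\sim\mathcal D^n$.
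> 2. For $t\in[T]$, the analyst $\mathcal A$ sends a query $q_t$ and receives an answer $a_t$.
> 3. The analyst outputs a predicate $p:\mathcal I\to\{0,1\}$.

The predicate *isolates* if $p(X_j)=1$ for exactly one $j$. For a class $\mathcal P$ of predicates, the attack *succeeds* if $p\in\mathcal P$ and $p$ isolates. Without interaction, the best success probability is
$$\mathrm{base}(\mathcal P,\mathcal D)=\sup_{p\in\mathcal P}\,n\,p(\mathcal D)(1-p(\mathcal D))^{n-1}.$$
Let $\mathsf{Succ}_{\mathcal M}(w)$ be the supremum of the success probability over $\mathcal D$ and $\mathcal A$, for $\mathcal P=\{p:p(\mathcal D)\le w\}$.

**Definition 2.1** (PSO security). A family $(\mathcal M_n)$ is *PSO secure* if $\mathsf{Succ}_{\mathcal M_n}(w(n))$ is negligible for every negligible function $w$. For $C\ge1$, a mechanism is *$(C,\nu)$-secure* if, for all $\mathcal D,\mathcal P,\mathcal A$, the success probability is at most $C\cdot\mathrm{base}(\mathcal P,\mathcal D)+\nu$.

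The first notion is the low-weight part of the definition in [CN20], which is their main focus. The second covers all weights and implies $\mathsf{Succ}_{\mathcal M}(w)\le Cnw+\nu$. Huh's bound has this form, with $\nu=0$ and $C$ the number of update transcripts.

### 2.2 Private Simulation

A *history* is a sequence $y_t=(q_1,a_1,\dots,q_t,a_t)$. The analyst's *view* is the final history. We allow a simulator to end the interaction early by answering $\bot$.

A mechanism is *$(\varepsilon,\delta)$-DP* if
$$\Pr_S[\text{view}\in E]\le e^\varepsilon\Pr_{S'}[\text{view}\in E]+\delta$$
for all analysts, all events $E$, and all inputs $S,S'$ that are neighbors, meaning that they differ in one position.

**Definition 2.2** (Simulation). A mechanism $\mathcal N$ on $m$ samples *$\alpha$-simulates* $\mathcal M$ if, for every $\mathcal D$ and every analyst, the views of $\mathcal N(\mathcal D^m)$ and $\mathcal M(\mathcal D^n)$ are within total variation $\alpha$.

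By convexity, it suffices throughout to consider deterministic analysts.

## 3 Private Simulation via Trimmed Likelihoods

We use the parameters
$$\delta_0=\frac{\min\{\delta,\beta\}}4,\quad \ell=\ln\frac{T+1}{\delta_0},\quad \Delta=\frac{\varepsilon\beta}{20\ell},\quad \theta=\frac{8\ell}{\Delta},\quad \eta=\frac{\beta\Delta}{128\theta},\quad \zeta=\frac{\beta\eta}{3T},$$
$$k=\Big\lceil\frac1\eta\ln\frac4{\beta\delta_0\zeta}\Big\rceil,\qquad r=\Big\lceil\frac{k\ln(4n)}\beta\Big\rceil .$$
Both $k$ and $r$ are $\tilde O(1)$. Let $\pi$ be the distribution on $\{0,\dots,k\}$ with $\pi_j\propto e^{\eta j}$. Then $\pi_0\le e^{-\eta k}\le\beta\delta_0\zeta/4$.

**Trimmed likelihoods.** Let $\mathcal M(y\mid X)$ be the probability that $\mathcal M$, on input $X$, gives the answers in $y$ to the queries in $y$. Let $S=(x_1,\dots,x_m)$, let $J$ be uniform on $[m]^n$, and put $S_J=(x_{J_1},\dots,x_{J_n})$. For $R\subseteq[m]$, define
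$$P_S^R(y)=\mathbb E_J\big[\mathcal M(y\mid S_J)\,\mathbf 1\{J\text{ avoids }R\}\big],$$
$$F_S^j(y)=\min_{|R|\le j}P_S^R(y),\qquad W_S(y)=\sum_{j=0}^k\pi_jF_S^j(y).$$
We write $P_S=P_S^\emptyset$ for the likelihood under $\mathcal M(U_S^n)$.

> **Algorithm 1: $\mathsf{Sim}_{\mathcal M}(S)$**
>
> Draw independent Laplace variables $\xi_0,\dots,\xi_T$ of scale $\beta/(2\ell)$. Set $G_0=1$ and $y_0=\emptyset$. For $t\in[T]$:
> 1. Receive $q_t$. Set $\sigma_t=\sum_aW_S(y_{t-1},q_t,a)/W_S(y_{t-1})$, with $0/0=0$. Set $G_t=G_{t-1}\sigma_t$.
> 2. If $G_t+\xi_t<2\beta+\xi_0$, answer $\bot$ and halt.
> 3. Answer $a_t=a$ with probability proportional to $W_S(y_{t-1},q_t,a)$. If $\sigma_t=0$, give a fixed default answer.

**Theorem 3.1 [Private Simulation].** *If $m\ge\lceil n^2/\beta+1/w\rceil\,kr/\beta$, then $\mathsf{Sim}_{\mathcal M}$ is $(\varepsilon,\delta)$-DP and $(\mathsf{Succ}_{\mathcal M}(w)+9\beta)$-simulates $\mathcal M$.*

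**Theorem 3.2 [Converse].** *Suppose a $(1,\delta)$-DP mechanism on $m$ samples $\alpha$-simulates $\mathcal M$. Then, for every $w$ and every integer $m'\ge2m$,*
$$\mathsf{Succ}_{\mathcal M}(w)\le\alpha+\frac{n^2}{2m'}+3m'w+3m\delta .$$

In particular, if $m\ge n^2/\beta$ and $\delta\le\beta/m$, every private simulator has error at least $\mathsf{Succ}_{\mathcal M}(\beta/m)-10\beta$. Above the quadratic threshold, Algorithm 1 is therefore optimal for every $\mathcal M$, up to an $\tilde O(1)$ factor in samples and an additive $O(\beta)$ in error.

**Corollary 3.3 [Characterization].** *Let $\log T\le\mathrm{poly}(n)$. A family $(\mathcal M_n)$ is PSO secure if and only if, for every $b>0$, some $(1,2^{-n})$-DP family on $\mathrm{poly}(n)$ samples $n^{-b}$-simulates it for all large $n$.*

**Consequences for ADA and learning.** The quadratic term disappears for ADA mechanisms that are accurate under all distributions.

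**Corollary 3.4 [Distribution-free ADA].** *Let $\mathcal M$ be $(C,\nu)$-secure on $n$ samples from $\mathcal I\times[N]$, where $N\ge n^2/\beta$. Suppose that, under every distribution, it answers $T$ adaptive queries with values in $\{-1,1\}$ to within $\alpha$ of their means, with probability at least $1-\beta$. Then, for some $m=\tilde O(Cn)$, an $(\varepsilon,\delta)$-DP mechanism answers $T$ such queries on every $S\in\mathcal I^m$ to within $\alpha$ of their empirical means, with probability $1-O(\beta+\nu\log 2n)$.*

**Corollary 3.5 [Learning].** *Suppose $\mathcal M$ learns a class of Littlestone dimension $d$ in the realizable PAC model from $n$ samples, with error $1/16$ and confidence $63/64$. If $\mathsf{Succ}_{\mathcal M}(w)\le1/32$, then $n+1/w=\Omega((\log^*d)^{1/4})$.*

Hence even thresholds have no PSO-secure learner with sample size independent of the domain. Theorem 3.2 and the corollaries are proved in Appendix B.

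## 4 Analysis of the Simulator

Theorem 3.1 follows from three lemmas, which are proved in Appendix A.

**Step 1. The simulator is private.** This needs no assumption on $\mathcal M$.

**Lemma 4.1.** *If $m\ge2nk$, then $\mathsf{Sim}_{\mathcal M}$ is $(\varepsilon,\delta)$-DP.*

**Step 2. Simulation error exposes a short list.** Fix $S$ and an analyst. Let $X\sim U_S^n$, and let $Y$ be the view of $\mathcal M(X)$. Call a record *rare* if it occurs at most $r$ times in $S$.

**Lemma 4.2.** *Let $m\ge2nk/\beta$. There is a map $V$ from views to sets of at most $k$ rare records such that the view of $\mathsf{Sim}_{\mathcal M}(S)$ is within total variation $\Pr[X\text{ meets }V(Y)]+6\beta$ of $Y$.*

**Step 3. A short list yields an attack.**

**Lemma 4.3.** *For $m$ as in Theorem 3.1, every map $V$ from views to sets of at most $k$ rare records satisfies $\Pr[X\text{ meets }V(Y)]\le\mathsf{Succ}_{\mathcal M}(w)+2\beta$.*

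*Proof of Theorem 3.1.* The bound on $m$ implies the hypotheses of all three lemmas. Privacy is Lemma 4.1. For every $S$, the other two lemmas put $\mathsf{Sim}_{\mathcal M}(S)$ within $\mathsf{Succ}_{\mathcal M}(w)+8\beta$ of $\mathcal M(U_S^n)$.

Now draw $S\sim\mathcal D^m$. The indices in $J$ are distinct except with probability at most $n^2/(2m)\le\beta$. Given that they are distinct, $S_J\sim\mathcal D^n$. ∎

## 5 Separations from Differential Privacy

A *task* specifies valid outputs for each distribution in some family. An algorithm solves it with probability $s$ if its output is valid with probability at least $s$ under every distribution in the family.

Taking $w=\beta/(Cn)$ in Theorem 3.1 shows that $\tilde O(n^2+Cn)$ samples suffice to simulate any $(C,\nu)$-secure mechanism to within $\nu+10\beta$. The quadratic term cannot be improved.

**Theorem 5.1 [Quadratic Gap].** *There are a constant $c>0$ and a negligible function $\nu$ such that the following holds for all large $n$. Some one-round task is solved with probability $1-n^{-3}$ by a $(5,\nu(n))$-secure mechanism on $n$ samples. No $(1,\frac1{20m})$-DP mechanism on $m\le cn^2/\ln^3n$ samples solves it with probability $0.6$.*

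This gap does not rely on the words "exactly one" in the definition of isolation. Against the same mechanism, an attacker finds a predicate of weight at most $w$ that accepts *at least* one record with probability at most $5nw+\nu(n)$.

Finally, it matters that security holds for all distributions, including those on which no accuracy is promised.

**Proposition 5.2 [Security over Dense Distributions Only].** *Let $\mathcal I=\mathbb F_2^{d+1}$ and $n\ge2$, and let $\mathcal M$ output $X_1+X_2$.*

1. *If $\mathcal D$ is $\lambda$-dense in the uniform prior, every attack succeeds with probability at most $\lambda^{-1}\sup_{p\in\mathcal P}n\,p(\mathcal D)(1-p(\mathcal D))^{n-2}$.*
2. *Let $\mathcal D_v$ be the $\frac12$-dense distribution of $(x,\langle v,x\rangle)$ for uniform $x\in\mathbb F_2^d$. Under each $\mathcal D_v$, the mechanism outputs a correctly labeled nonzero $x$ with probability $1-2^{-d}$. No $(1,\frac1{20m})$-DP mechanism on $m\le(d-10)/30$ samples does so with probability $0.6$ for every $v$.*

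Both results are proved in Appendix C.

## 6 Discussion and Limitations

A mechanism that prevents singling out under every distribution behaves, on i.i.d. data, like a differentially private mechanism with a polynomially larger sample. The original mechanism need not be private, and it can still fail under composition or side information.

Our results are information-theoretic. The simulator is not efficient, and attackers are unbounded, as in [CN20]. The records in Theorem 5.1 are exponentially long, and we do not know whether the quadratic gap persists for short records. Corollary 3.3 characterizes only the low-weight part of PSO security. We have not optimized the factors hidden by $\tilde O$.

## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.
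- [BGH+23] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BPP25] G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CKM+24] E. Cohen et al. Data reconstruction: when you see it and when you don't. arXiv:2405.15753.
- [CN20] A. Cohen, K. Nissim. Towards formalizing the GDPR's notion of singling out. PNAS 2020; arXiv:1904.06009.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [Huh26] J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.
- [KGK+25] B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. arXiv:2507.06969.
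- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
- [VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

## Appendix A. Proofs for Theorem 3.1

### A.1 Technical Lemmas

**Lemma A.1** [Trimmed likelihoods]. *Let $m\ge2nk$, and let $S,S'$ be neighbors.*

- *(a) $F_S^k\le W_S\le P_S$.*
- *(b) $\sum_aW_S(y,q,a)\le W_S(y)$ for all $y$ and $q$.*
- *(c) $W_0:=W_S(\emptyset)$ lies in $[1/2,1]$ and does not depend on $S$.*
- *(d) $W_S\le e^\eta W_{S'}+\pi_0P_S$.*

*Proof.* Part (a) holds because $F_S^j$ is non-increasing in $j$ and $F_S^0=P_S$.

For (b), we have $\sum_aP_S^R(y,q,a)=P_S^R(y)$ for each $R$, and a sum of minima is at most the minimum of the sums.

For (c), $W_0=\sum_j\pi_j(1-j/m)^n\ge1-nk/m$.

For (d), let $S$ and $S'$ differ at position $i$. Then $P_S^{R\cup\{i\}}=P_{S'}^{R\cup\{i\}}\le P_{S'}^R$, so $F_S^j\le F_{S'}^{j-1}$ for $j\ge1$. Multiply by $\pi_j=e^\eta\pi_{j-1}$, sum over $j\ge1$, and add the term $j=0$. ∎

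We use Ville's inequality: a nonnegative supermartingale started at $z$ ever exceeds $z/\delta_0$ with probability at most $\delta_0$. The next lemma says that the drifts of a process confined to a narrow interval nearly cancel.

**Lemma A.2** [Drift cancellation]. *Let $(Z_t)$ be adapted to $(\mathcal F_t)$, with $Z_0=1$ and $Z_t\in[e^{-\eta},e^\eta]$. Put $u_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]/Z_{t-1}-1$. With probability at least $1-2\delta_0$, for all $t$,*
$$\Big|\sum_{s\le t}u_s\Big|\le\frac\ell\theta+8\theta\eta\sum_{s\le t}|u_s|. \tag{A.1}$$

*Proof.* Fix $\vartheta\in\{\theta,-\theta\}$ and set $A_t=1+\vartheta(Z_t-1)$. Since $|Z_t-1|\le2\eta$ and $\theta\eta\le1/4$, we have $A_t\ge1/2$. With $c_t=Z_{t-1}/A_{t-1}$,
$$\mathbb E[A_t\mid\mathcal F_{t-1}]=A_{t-1}(1+\vartheta c_tu_t),\qquad |c_t-1|=\frac{|1-\vartheta|\,|Z_{t-1}-1|}{A_{t-1}}\le8\theta\eta .$$
Hence $A_t\exp(-\vartheta\sum_{s\le t}c_su_s)$ is a nonnegative supermartingale started at $1$. With probability at least $1-\delta_0$, it follows that $-\vartheta\sum_{s\le t}c_su_s\le\ln(2/\delta_0)\le\ell$ for all $t$. Apply this for both signs of $\vartheta$ and use the bound on $|c_s-1|$. ∎

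Fix a deterministic analyst. The *free process* is Algorithm 1 without its halting step. Let $Q_S(y_t)$ be the probability that it produces $y_t$. The real execution is the free process cut off by the independent noise $\xi$. Telescoping gives, for every history consistent with the analyst,
$$W_S(y_t)=W_0\,G_t\,Q_S(y_t). \tag{A.2}$$
Also, $|\xi_t|\le\beta/2$ for all $t$, except with probability at most $(T+1)e^{-\ell}=\delta_0$.

### A.2 Proof of Lemma 4.1

Fix neighbors $S,S'$. We drop the subscript $S$ and use primes for quantities computed from $S'$ along the same history.

Let $E=\pi_0(P+P')$. Let $Z(y)$ be $W'(y)/W(y)$ clipped to $[e^{-\eta},e^\eta]$, with $Z(y)=1$ when $W(y)=0$. Applying Lemma A.1(d) in both directions gives
$$|W'(y)-Z(y)W(y)|\le E(y)\quad\text{for every }y. \tag{A.3}$$
Define $u_s$ as in Lemma A.2, for $Z_s=Z(y_s)$ under the free process on $S$. Then $|u_s|\le e^{2\eta}-1\le3\eta$.

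Consider a view with $t$ answers other than $\bot$. Call it *good* if

1. $G_t\ge\beta$;
2. $(P+P')(y_s)\le(2/\delta_0)\,Q(y_s)$ for all $s\le t$;
3. inequality (A.1) holds at all times up to $t$.

On input $S$, condition 1 fails only if some $|\xi_s|>\beta/2$. Condition 2 fails with probability at most $\delta_0$, because $(P+P')/Q$ is a nonnegative supermartingale started at $2$. Condition 3 fails with probability at most $2\delta_0$. So the view is good with probability at least $1-\delta$.

Fix a good view of positive probability under $S$. It suffices to show that it is at most $e^\varepsilon$ times as likely under $S$ as under $S'$.

**Claim 1.** *For $1\le s\le\min\{t+1,T\}$, we have $|\sigma_s'-\sigma_s(1+u_s)|\le3\zeta$.*

*Proof.* For $s\le t$, (A.2) gives $W(y_s)\ge\beta Q(y_s)/2>0$. Condition 2 and the bound on $\pi_0$ then give the first inequality below, and Lemma A.1(d) gives the second:
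$$E(y_s)\le\zeta W(y_s),\qquad W'(y_s)\ge e^{-\eta}(1-\zeta)W(y_s). \tag{A.4}$$
Now let $s$ be as in the claim, and put $y=y_{s-1}$. Summing (A.3) over the answers to $q_s$ yields
$$\big|\sigma_s'W'(y)-\sigma_sW(y)Z_{s-1}(1+u_s)\big|\le E(y).$$
By (A.3) and $\sigma_s'\le1$, replacing $W'(y)$ with $Z_{s-1}W(y)$ costs at most another $E(y)$. Divide by $Z_{s-1}W(y)$, and use (A.4) and $Z_{s-1}\ge2/3$. ∎

**Claim 2.** *For $s\le t$, we have $|\ln(G_s'/G_s)|\le\Delta$. For $s\le\min\{t+1,T\}$, we have $|G_s'-G_s|\le2\Delta$.*

*Proof.* Fix $s\le t$. All sums below run over $i\le s$. Put $v_i=\sigma_i'/\sigma_i-1$. Since $\sigma_i\ge\beta$, Claim 1 gives $|v_i-u_i|\le\eta/T$. Since $\sigma_i'\le1$,
$$\sum\max\{u_i,0\}\le\sum(1/\sigma_i-1)+\eta\le1/G_s-1+\eta\le1/\beta .$$
Writing $U=\sum u_i$, we obtain $\sum|u_i|\le2/\beta+|U|$. Now (A.1) gives
$$|U|\le\frac\Delta8+\frac{\beta\Delta}{16}\Big(\frac2\beta+|U|\Big).$$
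Therefore $|U|\le\Delta/2$ and $\sum|u_i|\le3/\beta$. Using $|v_i|\le4\eta$ and $|\ln(1+v_i)-v_i|\le v_i^2$,
$$|\ln(G_s'/G_s)|\le\Delta/2+\eta+4\eta(3/\beta+\eta)\le\Delta .$$
Both $G_s$ and $G_s'$ are at most $1$, so $|G_s'-G_s|\le\Delta$. By Claim 1, round $t+1$ adds at most $|\sigma'_{t+1}-\sigma_{t+1}|\le3\eta+3\zeta\le\Delta$ to this difference. ∎

The probability of the view is $Q(y_t)\,\Gamma$. Here $\Gamma$ is the probability that the algorithm does not halt in rounds $1,\dots,t$ and, if $t<T$, halts in round $t+1$. By (A.2), (A.4) and Claim 2,
$$\frac{Q(y_t)}{Q'(y_t)}=\frac{W(y_t)}{W'(y_t)}\cdot\frac{G_t'}{G_t}\le\frac{e^{\eta+\Delta}}{1-\zeta}\le e^{2\Delta}\le e^{0.1\varepsilon}.$$

To compare $\Gamma$ with $\Gamma'$, decrease $\xi_0$ by $2\Delta$ and, if $t<T$, decrease $\xi_{t+1}$ by $4\Delta$. By Claim 2, this shift maps noise that produces the halting pattern on $S$ to noise that produces it on $S'$. It changes the noise density by a factor of at most $e^{6\Delta\cdot2\ell/\beta}=e^{0.6\varepsilon}$. Thus $\Gamma\le e^{0.6\varepsilon}\Gamma'$, and the lemma follows. ∎

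### A.3 Proof of Lemma 4.2

Consider complete histories $y$ consistent with the analyst. By (A.2), those with $G_T<3\beta$ have total $W_S$-mass at most $3\beta$. The simulator produces any other $y$ with probability at least $(1-\delta_0)Q_S(y)\ge(1-\delta_0)W_S(y)$. The mechanism $\mathcal M(U_S^n)$ produces it with probability $P_S(y)\ge W_S(y)$. The total variation distance is therefore at most
$$1-\sum_yF_S^k(y)+4\beta=\Pr[J\text{ meets }R(Y)]+4\beta,$$
where $X=S_J$ and $R(y)$ attains the minimum defining $F_S^k(y)$.

Let $V(y)$ be the set of rare records among $\{x_i:i\in R(y)\}$. It remains to show that, with probability at least $1-2\beta$, no index in both $J$ and $R(Y)$ holds a record that is not rare.

Let $c(x)$ and $\hat c(x)$ count the occurrences of $x$ in $S$ and in $X$. Put $\mu_x=nc(x)/m$ and $\Xi=\max\{0,\max_x(\hat c(x)-2\mu_x)\}$. The binomial variable $\hat c(x)$ satisfies $\mathbb E[\hat c(x)e^{\hat c(x)}]\le e\mu_xe^{2\mu_x}$. Hence
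$$\mathbb E\,e^\Xi\le1+\sum_x\mathbb E\big[\hat c(x)e^{\hat c(x)-2\mu_x}\big]\le1+en\le4n,$$
and so $\mathbb E\,\Xi\le\ln(4n)$.

Given $(X,Y)$, each $J_j$ is uniform over the positions of $S$ that hold $X_j$. If $x_i$ is not rare, then $i$ lies in $J$ with conditional probability at most $\hat c(x_i)/c(x_i)\le2n/m+\Xi/r$. Summing over $i\in R(Y)$ and taking expectations gives at most $2nk/m+k\ln(4n)/r\le2\beta$. ∎

### A.4 Proof of Lemma 4.3

Let $m'=\lceil n^2/\beta+1/w\rceil$, and draw $S^*\sim U_S^{m'}$. Consider Game 1 with $\mathcal D=U_{S^*}$. The attacker runs the analyst to obtain $Y$. It then outputs the indicator of the first record of $S^*$ that lies in $V(Y)$, or the zero predicate if there is none.

The sample is read from $n$ uniform positions of $S^*$. These are distinct except with probability at most $n^2/(2m')\le\beta/2$. Condition on a choice of distinct positions. Over the randomness of $S^*$, the pair $(X,Y)$ then has the law in the lemma, and the unsampled entries of $S^*$ are independent of it. Two events are unlikely:

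- Some unsampled entry lies in $V(Y)$. This has probability at most $m'kr/m\le\beta$.
- Two sampled entries equal the same rare record. This has probability at most $n^2r/(2m)\le\beta/2$.

Suppose $X$ meets $V(Y)$ and neither event occurs. Then the attacker's record appears exactly once in $S^*$, at a sampled position. Its indicator isolates and has weight $1/m'\le w$. Averaged over $S^*$, the attack thus succeeds with probability at least $\Pr[X\text{ meets }V(Y)]-2\beta$. Some fixed $S^*$ does at least as well. ∎

## Appendix B. Proofs of the Converse and the Corollaries

*Proof of Theorem 3.2.* Let $\mathcal N$ be the simulator. Fix $\mathcal D$ and a deterministic attacker with success probability $\gamma$. Replace its predicate by zero whenever $p(\mathcal D)>w$ or the view ends in $\bot$.

Draw $S^*=(x_1,\dots,x_{m'})\sim\mathcal D^{m'}$, and let $H$ be the event that $p$ accepts some $x_i$. Against $\mathcal M(U_{S^*}^n)$, the event $H$ has probability at least $\gamma-n^2/(2m')$, because distinct positions yield a sample from $\mathcal D^n$. For fixed $S^*$, the event depends only on the view. So against $\mathcal N(U_{S^*}^m)$, it has probability at least $\gamma-n^2/(2m')-\alpha$.

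For an upper bound, condition on the $m$ positions given to $\mathcal N$, and suppose position $i$ occurs $B_i$ times. Replacing those occurrences by a fixed record makes $p$ independent of $x_i$. Group privacy then gives
$$\Pr[p(x_i)=1\mid\text{positions}]\le e^{B_i}w+B_ie^{B_i-1}\delta .$$
Since $B_i\sim\mathrm{Bin}(m,1/m')$ and $m'\ge2m$, we have $\mathbb E\,e^{B_i}\le3$ and $\mathbb E\,B_ie^{B_i-1}\le3m/m'$. A union bound gives $\Pr[H]\le3m'w+3m\delta$. ∎

*Proof of Corollary 3.3.* Suppose the family is PSO secure, and fix $b$. We claim that some constant $c$ satisfies $\mathsf{Succ}_{\mathcal M_n}(n^{-c})\le n^{-b}/2$ for all large $n$. Otherwise, choose $n_1<n_2<\cdots$ such that this inequality fails at $n_c$ for exponent $c$. Setting $w(n)=n^{-c}$ on $[n_c,n_{c+1})$ gives a negligible function that contradicts security. Now apply Theorem 3.1 with $w=n^{-c}$, $\beta=n^{-b}/18$, $\varepsilon=1$ and $\delta=2^{-n}$.

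Conversely, let $w$ be negligible. Theorem 3.2 with $m'=2m+\lceil n^{b+2}\rceil$ gives $\mathsf{Succ}_{\mathcal M_n}(w(n))\le2n^{-b}$ for large $n$. This holds for every $b$. ∎

*Proof of Corollary 3.4.* Let $\mathcal M'$ attach an independent uniform tag from $[N]$ to each record and run $\mathcal M$, with queries ignoring the tags. On a sample from $U_S$, it estimates the empirical means of $S$ to within $\alpha$ with probability at least $1-\beta$. Apply Lemmas 4.1 and 4.2 to $\mathcal M'$. It remains to bound $\rho=\Pr[X\text{ meets }V(Y)]$.

Attack $\mathcal M$ under the product of $U_S$ and a uniform tag. Choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$, and keep each tag in $[N]$ independently with probability $2^{-j}$. Output the predicate accepting records in $V(Y)$ whose tag is kept. Its weight is at most $kr/m$.

The sampled tags are distinct except with probability at most $\beta$. Suppose they are distinct and $s\ge1$ samples lie in $V(Y)$. For $j=\lceil\log_2s\rceil+1$, exactly one of these is kept with probability at least $s2^{-j}(1-s2^{-j})\ge1/8$. Therefore
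$$\rho\le\beta+8(\log_2n+2)(Cnkr/m+\nu).$$
Take $m=\lceil Cnkr(\log_2n+2)/\beta\rceil$. ∎

*Proof of Corollary 3.5.* We use the following theorem of [ALMM19]. Suppose a class of Littlestone dimension $d$ is learned from $m$ samples, with error $1/16$ and confidence $15/16$, under $(0.1,\delta)$-DP with $\delta=O(1/(m^2\log m))$. Then $m=\Omega(\log^*d)$.

Apply Theorem 3.1 with $T=1$, $\varepsilon=0.1$, $9\beta=1/64$ and $\delta=m^{-3}$, where $m$ is a large constant times $(n^2+1/w)^2$. Replace $\bot$ by a fixed hypothesis. The resulting private learner fails with probability at most $1/64+1/32+1/64=1/16$. ∎

## Appendix C. Proofs of the Separations

**Lemma C.1** [Tracing]. *Fix an array of records with $m$ rows and $30g$ columns. Select one uniform cell from each row, independently, and run a $(1,\frac1{20m})$-DP mechanism on the selected records. A list of at most $g$ cells computed from the output contains a selected cell with probability at most $0.15$.*

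*Proof.* Fix a row, and compare with a run in which that row's input is selected afresh. By privacy, the row's selected cell is listed with probability at most
$$\frac e{30g}\,\mathbb E[\text{number of listed cells in the row}]+\frac1{20m}.$$
The sum over rows is at most $e/30+1/20<0.15$. ∎

### C.1 Proof of Theorem 5.1

Set
$$N=n^5,\quad \tau=\frac{\ln^2n}n,\quad L=\lfloor(2\tau)^{-(n-1)}\rfloor,\quad m_0=\Big\lfloor\frac n{24\tau}\Big\rfloor,\quad g=\lceil\log_2n\rceil+1 .$$
We call the elements of $[N]$ *identities*. For $z\in[0,1]^N$ and a set $B'$ of $n-1$ identities, put
$$\omega_z(B')=\min\Big\{\tau^{n-1},\ (n-1)!\prod_{i\in B'}z_i\Big\}.$$

**Step 1. Choosing a hash.** For large $n$, there is a function $h:\binom{[N]}n\to[L]$ with two properties.

(i) For all $i\in[N]$, $u\in[L]$ and $z$ with $\|z\|_1\le1$,
$$\sum_{B\ni i,\ h(B)=u}\omega_z(B\setminus\{i\})\le\frac2L\big(\|z\|_1^{n-1}+2^{-n/3}\big).$$

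(ii) With probability at least $1-4/n$, a list of $m_0$ independent uniform identities has no repeats, and every $u$ has fewer than $g$ preimages among its $n$-subsets.

To prove this, choose $h$ uniformly. For fixed $i,u,z$, the sum in (i) has independent terms in $[0,\tau^{n-1}]$ and mean at most $\|z\|_1^{n-1}/L$. By the exponential moment bound, it exceeds twice its mean plus $2^{n/2}\tau^{n-1}$ with probability at most $\exp(-2^{n/2})$. The additive term is at most $2^{1-n/2}/L$.

Take a union bound over $i$, $u$, and the $\exp(\mathrm{poly}(n))$ vectors in $[0,1]^N$ whose entries are multiples of $2^{-n}/N$. Rounding any $z$ with $\|z\|_1\le1$ up to this grid cannot decrease $\omega_z$, and it increases $\|z\|_1^{n-1}$ by at most $2n2^{-n}$. So (i) holds with probability $1-o(1)$.

For (ii), we have $\binom{m_0}n\le(8\tau)^{-n}\le2^{-n}L$ and $L\le n^n$. Over both $h$ and the list, the failure probability is at most $m_0^2/N+L2^{-ng}\le2/n$. By Markov's inequality, (ii) holds for at least half of all $h$. Fix an $h$ with both properties.

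**Step 2. The mechanism and the task.** A record is a pair $(i,s)$, where $i$ is an identity and $s$ is a table with one bit $s(B)$ for each $B\in\binom{[N]}n$. If two sampled identities coincide, $\mathcal M$ outputs $\mathsf{fail}$. Otherwise, let $B$ be the set of sampled identities. The mechanism outputs $h(B)$ together with the XOR of the $n$ sampled bits $s(B)$.

The distributions of the task are uniform on sets $\{(i,s_i):i\in[N]\}$. An output is valid if it equals $(h(B),\bigoplus_{i\in B}s_i(B))$ for some $B$. Thus $\mathcal M$ succeeds with probability at least $1-n^2/N=1-n^{-3}$.

**Step 3. Security.** Let $\mathcal D$ be any distribution on records, with identity marginal $\mu$. Suppose the sampled identities are distinct and $\mu(B)>\tau$. Then the identities in one half of the sample have mass above $\tau/2$, and the other half avoids them. This has probability at most $\nu_0=2(1-\tau/2)^{\lfloor n/2\rfloor}$, which is negligible.

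Fix a deterministic attacker and an output $y=(u,b)$ on which it chooses $p\in\mathcal P$. Let $z_i$ be the probability that a record has identity $i$ and is rejected by $p$. Then $z\le\mu$ and $\|z\|_1=1-p(\mathcal D)$.

Suppose a given position holds an accepted record with identity $i$, and let $B\ni i$. The other records are all rejected and have identity set $B\setminus\{i\}$ with probability
$$(n-1)!\prod_{i'\in B\setminus\{i\}}z_{i'}\le\mu(B)^{n-1}.$$
When $\mu(B)\le\tau$, this probability equals $\omega_z(B\setminus\{i\})$. Property (i) now gives
$$\Pr[Y=y,\ \mu(B)\le\tau,\ p\text{ isolates}]\le n\,p(\mathcal D)\cdot\frac2L\big((1-p(\mathcal D))^{n-1}+2^{-n/3}\big).$$
There are $2L$ such outputs, and the output $\mathsf{fail}$ contributes at most $\mathrm{base}(\mathcal P,\mathcal D)$. So $\mathcal M$ is $(5,\nu)$-secure with $\nu=\nu_0+4n2^{-n/3}$. Repeating the calculation with $z=\mu$ gives the bound $5nw+\nu$ for accepting at least one record.

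**Step 4. Private mechanisms fail.** Let $m\le m_0/(30g)$, a bound of order $n^2/\ln^3n$. Draw $f:[L]\to\{0,1\}$ uniformly. Independently for each $B$, draw the bits $(s_i(B))_{i\in B}$ uniformly subject to their XOR being $f(h(B))$. Set $s_i(B)=0$ for $i\notin B$. Every valid output then has the form $(u,f(u))$.

Let $A$ be the set of identities in the private mechanism's sample. If $B\not\subseteq A$, the visible bits $s_i(B)$ are independent of $f$. Hence, given the sample, $f(u)$ is uniform unless $u=h(B)$ for some $B\subseteq A$. Let $H$ be the event that the mechanism outputs such a $u$. Its success probability is at most $\frac12+\frac12\Pr[H]$.

To bound $\Pr[H]$, fix the tables. Generate the sample by selecting one cell per row from an $m\times30g$ array of i.i.d. records. By (ii), except with probability $4/n$, the array has distinct identities and every $u$ has fewer than $g$ preimages among them. For such an array and an output $u$, list one cell from each preimage. On the event $H$, this list contains a selected cell. Lemma C.1 gives $\Pr[H]\le0.15+4/n$.

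For large $n$, the average success probability is therefore below $0.6$. It is then below $0.6$ for some distribution of the task. ∎

### C.2 Proof of Proposition 5.2

For part 1, fix an output $y$, the attacker's predicate $p\in\mathcal P$ on that output, and the position $j$ to be isolated. Choose $j'\in\{1,2\}\setminus\{j\}$. The records other than $X_{j'}$ have the required values of $p$ with probability $p(\mathcal D)(1-p(\mathcal D))^{n-2}$. Given those records, the event $Y=y$ determines $X_{j'}$, so it has probability at most $\lambda^{-1}2^{-(d+1)}$. Sum over $j$ and $y$.

For part 2, the sum of two independent draws from $\mathcal D_v$ again has law $\mathcal D_v$. This proves the claim about $\mathcal M$.

Now consider a private mechanism, and draw $v$ uniformly. Given the sample, the label of any $x$ outside the span of the sampled features is uniform. So the success probability is at most $\frac12+\frac12\Pr[H]$, where $H$ is the event that the output feature is a nonzero vector in that span.

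Generate the sample from an $m\times30$ array of i.i.d. records. Its features are linearly independent except with probability $2^{30m-d}\le2^{-10}$. When they are independent, list one cell appearing in the unique expansion of the output feature, if there is such a cell. On $H$, that cell was selected. Lemma C.1 with $g=1$ gives $\Pr[H]\le0.15+2^{-10}$. The success probability is thus below $0.6$ for some $v$. ∎
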